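# A BARRIER AT $n^2$ TERMS FOR THE QUADRATIC MEASURE OF RATE OPTIMAL ORTHOGONAL SERIES DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n$ be the orthogonal series estimate of order $q_n\to\infty$ of a density $f$ on $[0,1]$, and let $T_n=(\sqrt2\sigma_n)^{-1}[n\int(f_n-f)^2-\mu_n]$ be its integrated square error, standardized as by Ghorai (1980). Suppose that the basis approximates some Hölder class at the optimal rate. We show that if $T_n$, however centered, tends to $N(0,1)$ for all smooth positive densities, then $q_n=o(n^2)$. The cosine basis attains this bound. The barrier disappears if an arbitrarily slowly diverging factor is given up in the approximation rate: for a suitable rearrangement of the cosine basis, $T_n-\mathrm E\,T_n\to N(0,1)$ for every square integrable density and every $q_n\to\infty$. For the uniform density and $q_n/n^2\to\infty$ we find the exact trade-off. If the basis has efficiency $\alpha$ on a Sobolev ellipsoid of order $s$, every limit law of the off-diagonal part of $T_n$ has variance at most $1-8s^2\alpha/[(2s+1)(4s+1)]$, and this value is attained.

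*Key words and phrases:* Orthogonal series density estimate, integrated square error, degenerate $U$-statistic, rearranged trigonometric system, lower bound.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a square integrable density $f$ on $[0,1]$. Fix a real complete orthonormal system $\{\phi_k:k\ge0\}$ in $L_2[0,1]$. The estimate of order $q_n$ is

$$f_n=\sum_{k=0}^{q_n}\hat a_k\phi_k,\qquad \hat a_k=\frac1n\sum_{i=1}^n\phi_k(X_i).$$

With $\mu_n=\sum_{k\le q_n}\mathrm{Var}\,\phi_k(X)$ and $\sigma_n^2=\sum_{k,l\le q_n}[\mathrm{Cov}(\phi_k(X),\phi_l(X))]^2$, put

$$T_n=\frac{1}{\sqrt2\,\sigma_n}\Big[n\int(f_n-f)^2dx-\mu_n\Big].\tag{1}$$

Ghorai [5] proved that $T_n\xrightarrow{\mathcal L}N(0,1)$ under moment assumptions and two conditions that pull $q_n$ in opposite directions. His bias condition (A1) requires $q_n$ to be large unless $f$ is smooth. His condition (A4) requires $q_n=O(n^\delta)$ with $\delta<1/3$. We ask how far the two can be relaxed by a good choice of basis.

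Hall [6] and de Jong [2] gave general sufficient conditions for normality of degenerate $U$-statistics. For squared norms of means of vectors with identity covariance and bounded fourth moments, Peng and Schick [9] allow dimension $o(n)$. Fang and Koike [4] show that this is best possible in the worst case. Robins, Li, Tchetgen Tchetgen and van der Vaart [11] obtain normality of the off-diagonal part for $n\ll q_n\ll n^2$ with Fourier, wavelet and spline kernels. Such orders are too large for estimating $f$, but they are needed for estimating $\int f^2$ when $f$ is rough. For Pearson's statistic, Rempała and Wesołowski [10] find a Poisson limit when the number of cells is of order $n^2$. On the other hand, some quadratic statistics are asymptotically normal with no relation between dimension and sample size, as in Paindaveine and Verdebout [8]. These results leave open whether a basis that is good for estimation can pass $n^2$.

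Theorem 2 shows that it cannot. The only assumption on the basis is an optimal approximation rate for one Hölder class. No boundedness, regularity or localization of the $\phi_k$ is required. Theorem 3 shows that this assumption cannot be weakened by any diverging factor. It also gives one basis and one sequence, $q_n=n^2$, for which Ghorai's conclusion holds for all square integrable densities. Theorem 4 gives the sharp constant in the trade-off at the uniform density. All the results concern the scale $\sigma_n$ in (1).

Several ideas are borrowed. The decomposition (2) is Ghorai's. Poisson limits generated by close pairs go back to Silverman and Brown [13] and Jammalamadaka and Janson [7]. Bumps with random signs are standard in minimax theory [14], and the flatness of random trigonometric polynomials goes back to Salem and Zygmund [12]. The weights in the proof of Theorem 4 have the form of those in Ermakov's minimax test [3].

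## 2. Notations and assumptions

Throughout, $q=q_n\to\infty$, and $c,C$ denote positive constants that do not depend on $n$. The norm of $L_2$ or $\ell_2$ is $\|\cdot\|$. Let $P=P_q$ be the orthogonal projection on the span of $\phi_0,\dots,\phi_q$. Put $a_k=\mathrm E\,\phi_k(X)$ and

$$K(x,y)=\sum_{k\le q}\phi_k(x)\phi_k(y),\qquad H(x,y)=\sum_{k\le q}(\phi_k(x)-a_k)(\phi_k(y)-a_k).$$

For a symmetric kernel $h$, write $U_n(h)=\sum_{i<j}h(X_i,X_j)$ and $\mathrm E\,h=\mathrm E\,h(X_1,X_2)$. Call $h$ degenerate if $\mathrm E\,h(x,X)=0$ almost everywhere. Then $H$ is degenerate, $\sigma_n^2=\mathrm E\,H^2$, and $T_n=A_n+B_n+C_n$, where

$$A_n=\frac{\sum_i[H(X_i,X_i)-\mu_n]}{\sqrt2\,n\sigma_n},\qquad B_n=\frac{\sqrt2\,U_n(H)}{n\sigma_n},\qquad C_n=\frac{n\|f-Pf\|^2}{\sqrt2\,\sigma_n}.\tag{2}$$

Here $\mathrm E\,B_n^2=1-1/n$ and $C_n=\mathrm E\,T_n$. Also $\iint K^2=q+1$ and

$$H(x,y)=K(x,y)-Pf(x)-Pf(y)+\|Pf\|^2,\qquad \mathrm E|Pf(X)|\le\|f\|^2.\tag{3}$$

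Hence, for bounded $f$,

$$\mathrm E(H-K)^2=O(1),\qquad \sigma_n^2=O(q).\tag{4}$$

The function $d_n(x)=K(x,x)/(n\sqrt{2q})$ does not depend on $f$, and (3) gives

$$\sigma_nq^{-1/2}A_n=\sum_id_n(X_i)-n\int d_nf+o_P(1).\tag{5}$$

For $s>0$, let $\mathcal H_s$ be the set of functions $g$ on the line that vanish outside $[0,1]$, have integral zero, and have Hölder $C^s$ norm at most $1/2$. Put

$$\beta_q(s)=\sup_{g\in\mathcal H_s}\|g-P_qg\|.$$

Our assumption is

**(R)** $\ \beta_{q_n}(s)=O(q_n^{-s})$ for some $s>0$.

*Remark.* Condition (R) holds for every sequence $q_n$ if the basis attains the minimax rate. Indeed, suppose that some orders $m_n$ give mean integrated square error $O(n^{-2s/(2s+1)})$ uniformly over the densities $1+g$, $g\in\mathcal H_s$. At $g=0$ the variance term is at least $m_n/n$, so $m_n=O(n^{1/(2s+1)})$. The bias terms at $1$ and $1+g$ give $\beta_{m_n}(s)=O(n^{-s/(2s+1)})$. Since $\beta_q(s)$ is nonincreasing, it is $O(q^{-s})$.

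Let

$$\Delta(\delta)=\{(x,y):|x-y|\le\delta\},\qquad \Delta_n=\Delta\big(1/(n\sqrt q)\big).$$

Put $e_k(x)=\sqrt2\cos\pi kx$ for $k\ge1$. For a finitely supported real sequence $v$, define

$$D_v(x)=\sum_{k\ge1}v_k\cos\pi kx,\qquad G_v(x,y)=\sum_{k\ge1}v_ke_k(x)e_k(y)=D_v(x-y)+D_v(x+y).$$

Norms of $D_v$ are taken on $(-1,1)$, so that $\|D_v\|_2=\|v\|$.

Finally, for a random variable $Z$ with independent copy $Z'$, let

$$\rho(Z)^2=1-|\mathrm E\,e^{iZ}|^2=\tfrac12\mathrm E|e^{iZ}-e^{iZ'}|^2 .$$

Then $\rho^2$ is shift invariant, concave in the law of $Z$, and at most $\mathrm{Var}\,Z$. By Minkowski's inequality, $\rho(Y+Z)\le\rho(Y)+\rho(Z)$ whatever the dependence between $Y$ and $Z$. If $S$ is a sum of $n$ independent copies of $Z$, then $1-\rho(S)^2=(1-\rho(Z)^2)^n$, and so

$$\rho(S)^2\le n\rho(Z)^2\le-\log(1-\rho(S)^2).\tag{6}$$

## 3. Results

We begin with five lemmas, whose proofs are deferred to the Appendix.

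**LEMMA 1.** *Assume* (R) *and let $f$ be continuous. There are $R,c>0$ such that, for large $n$,*

$$\mathrm E\,|H|1_{\Delta(R/q)}\ge c,\qquad \mathrm E\,H^21_{\Delta(R/q)}\ge cq .$$

*In particular, $\sigma_n^2\asymp q$.*

**LEMMA 2.** *Let $f$ be bounded and $q/n^2\to\infty$. Let $h_n$ be symmetric and degenerate with $\mathrm E\,h_n^2=O(q)$, and put $h_n'=h_n1_{\Delta_n^c}$. Then $\mathrm P[U_n(h_n)\ne U_n(h_n')]\to0$, and*

$$2n^{-2}\,\mathrm E\,U_n(h_n')^2\le \mathrm E\,h_n'^2+o(q).$$

**LEMMA 3.** *Let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d. for each $n$. If their sums are tight after some centering, there are constants $b_n$ with $n\,\mathrm E\min\{(\xi_{n1}-b_n)^2,1\}=O(1)$.*

**LEMMA 4.** *Let $f$ be bounded and $\delta_n=O(n^{-2})$. Let $h_n$ be symmetric and degenerate, with*

$$n^2\mathrm E\,h_n^2=O(1),\qquad \liminf n^2\,\mathrm E\,|h_n|1_{\Delta(\delta_n)}>0 .$$

*Then, whatever the measurable functions $\xi_n$, no subsequence of $\sum_i\xi_n(X_i)+U_n(h_n)$ has a normal limit law.*

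**LEMMA 5.** *Let $\omega(q)\to\infty$. There is a permutation $k_1,k_2,\dots$ of the positive integers such that the sets $\Lambda_q=\{k_1,\dots,k_q\}$ satisfy*

$$\{k:k\le q/\omega(q)\}\subset\Lambda_q\subset\{k:k\le q\,\omega(q)\}\tag{7}$$

*for large $q$. Moreover, $1_{\Lambda_q}=w+w'$ for finitely supported sequences $w,w'$, depending on $q$, with*

$$|w_k|\le1,\qquad \|D_w\|_8=O(\sqrt q),\qquad \|w'\|=o(\sqrt q).$$

For the positive results we need the following case of [2, Proposition 3.2]. Here $\|h\|_{\rm op}$ is the norm of $h$ as an integral operator on $L_2(f\,dx)$. De Jong's condition on 4-cycles follows from $\operatorname{tr}h^4\le\|h\|_{\rm op}^2\,\mathrm E\,h^2$.

**THEOREM 1** (de Jong). *Let $h_n$ be symmetric and degenerate with $s_n^2=\mathrm E\,h_n^2>0$. Suppose that $\|h_n\|_{\rm op}=o(s_n)$ and*

$$n^{-2}\mathrm E\,h_n^4+n^{-1}\mathrm E[h_n(X_1,X_2)^2h_n(X_1,X_3)^2]=o(s_n^4).\tag{8}$$

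*Then $\sqrt2\,U_n(h_n)/(ns_n)\xrightarrow{\mathcal L}N(0,1)$.*

Condition (8) holds in particular when $\mathrm E\,h_n^4=O(s_n^4)$.

Our main result is the following. In it, and in Lemmas 1–4, $n$ may run through any infinite set of integers.

**THEOREM 2.** *Assume* (R).

(i) *If $q_n\asymp n^2$ and $f$ is continuous, then $T_n-\gamma_n$ has no normal limit law, whatever the constants $\gamma_n$.*

(ii) *If $B_n\xrightarrow{\mathcal L}N(0,1)$ for one continuous density, then $q_n=o(n^2)$.*

(iii) *If for every positive $C^\infty$ density there are constants $\gamma_n$ with $T_n-\gamma_n\xrightarrow{\mathcal L}N(0,1)$, then $q_n=o(n^2)$.*

PROOF. If $q\asymp n^2$, Lemma 1 shows that Lemma 4 applies with $h_n=\sqrt2H/(n\sigma_n)$ and $\delta_n=R/q$. This proves (i), and also the same statement for $B_n$. For (ii) and (iii) it therefore remains to exclude a subsequence on which $q/n^2\to\infty$. We work along such a subsequence, where eventually $\Delta(R/q)\subset\Delta_n$.

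(ii) By Lemmas 1 and 2, with probability tending to one $B_n$ equals a variable whose second moment is at most $1-c+o(1)$. By Fatou's lemma the limit cannot be $N(0,1)$.

(iii) The variance lost by $B_n$ might be restored by $A_n$, as happens in Example 2. We show that this cannot occur for all densities at once.

Restrict the probability measure $K^2\,dx\,dy/(q+1)$ to $\Delta_n$ and to its complement. Along a further subsequence the two parts converge weakly, to $\nu_0$ and $\nu_1$ respectively. The measure $\nu_0$ is carried by the diagonal, and its mass $\theta$ is positive by Lemma 1 with $f=1$ and (4). For a positive smooth density $f$, put

$$Q_j(f)=\int f(x)f(y)\,d\nu_j,\qquad Q=Q_0+Q_1 .$$

By (4), $\sigma_n^2/q\to Q(f)$ and $q^{-1}\mathrm E\,H^21_{\Delta_n^c}\to Q_1(f)$. Thus (5) and Lemma 2 give

$$\sigma_nq^{-1/2}(T_n-\gamma_n)=\sum_id_n(X_i)+B_n'+\text{const}+o_P(1),\qquad \mathrm E\,B_n'^2\le Q_1(f)+o(1).\tag{9}$$

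The left side tends to $N(0,Q(f))$. Multiply by $t\in(0,1/2)$ and apply $\rho$, with a subscript to indicate the density. Subadditivity and (6) yield

$$(1-e^{-t^2Q(f)})^{1/2}\le\sqrt n\,\rho_f(td_n(X))+t\,Q_1(f)^{1/2}+o(1).\tag{10}$$

For $f=1$ we have $Q_1(1)\le Q(1)=1$. Solving (9) for the sum gives $\rho_1(t\sum_id_n(X_i))\le2t+o(1)$. By (6),

$$\limsup n\rho_1(td_n(X))^2\le-\log(1-4t^2).\tag{11}$$

For $M\ge2$, choose positive $C^\infty$ densities $g_1,\dots,g_M$ such that

$$M^{-1}\sum_ig_i=1,\qquad \max_ig_i(x)\ge M/3\quad\text{for all }x.$$

For instance, convolve the periodic hat functions $M(1-M\operatorname{dist}(x-i/M,\mathbb Z))_+$ with a sufficiently concentrated Poisson kernel. By concavity,

$$M^{-1}\sum_i\rho_{g_i}(td_n(X))^2\le\rho_1(td_n(X))^2 .$$

Put $\bar Q_j=M^{-1}\sum_iQ_j(g_i)$. Take the root mean square of (10) over $f=g_1,\dots,g_M$ and use Minkowski's inequality. Let $n\to\infty$ using (11), divide by $t$, and let $t\to0$. The result is

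$$(\bar Q_0+\bar Q_1)^{1/2}\le2+\bar Q_1^{1/2},\qquad\text{that is,}\qquad \bar Q_0\le4+4\bar Q_1^{1/2}.$$

The function $M^{-1}\sum_ig_i(x)g_i(y)$ is at most $M$ everywhere and at least $M/9$ on the diagonal. Hence $\theta M/9\le4+4\sqrt M$, which is false for large $M$. ∎

The next theorem shows how little must be given up to remove the barrier.

**THEOREM 3.** *Let $\omega(q)\to\infty$. Take $\phi_0=1$ and $\phi_j=e_{k_j}$, with the permutation of Lemma 5. Then $\beta_q(s)=O((\omega(q)/q)^s)$ for every $s>0$. For every square integrable density and every sequence $q_n\to\infty$,*

$$T_n-\mathrm E\,T_n\xrightarrow{\mathcal L}N(0,1).$$

*If also $\liminf q_n/n^2>0$, then $T_n\xrightarrow{\mathcal L}N(0,1)$.*

PROOF. The bound on $\beta_q(s)$ follows from (7) and Jackson's theorem, applied to the even 2-periodic extension of $g\in\mathcal H_s$.

Let $\hat f_j=\int_0^1f(x)\cos\pi jx\,dx$, so that $\sum_{j\in\mathbb Z}\hat f_j^2=\|f\|^2$. Since $\mathrm{Var}\,e_k(X)=1+\hat f_{2k}-2\hat f_k^2\to1$, we have $\sigma_n^2\ge(1-o(1))q$. Using $2|v_kv_l|\le v_k^2+v_l^2$, we get

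$$\iint G_v^2f(x)f(y)\,dx\,dy=\sum_{k,l}v_kv_l(\hat f_{k-l}+\hat f_{k+l})^2\le4\|f\|^2\|v\|^2 .\tag{12}$$

This holds for every nonnegative $f\in L_2$, whether or not it is a density.

Let $\bar G_v$ be $G_v$ centered in each variable. Then $H=\bar G_w+\bar G_{w'}$, and $\mathrm E\,\bar G_{w'}^2=o(q)$ by (12). So $\bar G_{w'}$ contributes $o_P(1)$ to $B_n$, and $\mathrm E\,\bar G_w^2\sim\sigma_n^2$.

We apply Theorem 1 to $\bar G_w$. First, by the Cauchy–Schwarz inequality and Lemma 5,

$$\mathrm E\,\bar G_w^4\le4^4\,\mathrm E\,G_w^4\le4^4\|f\|^2\Big(\iint G_w^8\Big)^{1/2}=O(q^2).$$

Next let $\int u^2f=1$, and split $f$ into $f1_{\{f\le\ell\}}$ and $f1_{\{f>\ell\}}$. Use Bessel's inequality for the first part, and (12) with $v_k=|w_k|$ for the second. This gives

$$\sum_k|w_k|\Big(\int e_kuf\Big)^2\le2\ell+4\|f1_{\{f>\ell\}}\|\,\|w\| .$$

Since $\|w\|=O(\sqrt q)$ and $\ell$ is arbitrary, $\|\bar G_w\|_{\rm op}\le\|G_w\|_{\rm op}=o(\sqrt q)$. Hence $B_n\xrightarrow{\mathcal L}N(0,1)$.

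On the diagonal, $K(x,x)=q+1+D_w(2x)+D_{w'}(2x)$, where

$$\mathrm E\,D_w(2X)^2\le\|f\|\,\|D_w\|_4^2=O(q),\qquad \mathrm E|D_{w'}(2X)|\le\|f\|\,\|w'\|=o(\sqrt q).$$

Together with (3), this gives $\mathrm E|A_n|=O(n^{-1/2})+o(1)$. Finally, if $q\ge cn^2$, then $C_n=O(\|f-Pf\|^2)\to0$. ∎

Theorems 2 and 3 determine the exact cost of dispensing with (A4), and then with (A1).

**COROLLARY 1.** *Let $s>0$ and $\varepsilon_q>0$. The following are equivalent.*

(a) *Some basis with $\beta_q(s)=O(\varepsilon_q)$ has $T_n-\mathrm E\,T_n\xrightarrow{\mathcal L}N(0,1)$ for all continuous densities and all $q_n\to\infty$.*

(b) $q^s\varepsilon_q\to\infty$.

PROOF. If (b) holds, use Theorem 3 with $\omega(q)=q\varepsilon_q^{1/s}$. Otherwise $q^s\varepsilon_q$ is bounded on an infinite set of orders $q$, which we thin so that the numbers $n=\lceil\sqrt q\rceil$ are distinct. Put $q_n=q$ for these $n$, and $q_n=n$ for the others. Theorem 2(i) then excludes (a). ∎

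**COROLLARY 2.** *Suppose that a basis and a sequence $q_n\to\infty$ give $T_n\xrightarrow{\mathcal L}N(0,1)$ for every continuous density. Then $\liminf q_n/n^2>0$, and $q_n^s\beta_{q_n}(s)\to\infty$ for every $s>0$.*

By Theorem 3, neither rate can be improved.

PROOF. Let $g$ be continuous with $\int g=0$ and $|g|\le1$, and let $f$ be one of $1$, $1+g$, $1-g$. By (2), (4) and (5), the variables

$$\sum_id_n(X_i)-n\int d_nf+n(2q)^{-1/2}\|f-Pf\|^2$$

are tight. Take $b_n$ from Lemma 3 for $f=1$, and put $\xi_n=(d_n-b_n)1_{\{|d_n-b_n|\le1\}}$.

Since $f\le2$, the bound of Lemma 3 holds under all three densities with this same $b_n$. Hence $\sum_i\xi_n(X_i)$ has bounded variance. It equals $\sum_id_n(X_i)-nb_n$ with probability bounded away from zero for large $n$. Therefore

$$nb_n+n\int(\xi_n-d_n)f+n(2q)^{-1/2}\|f-Pf\|^2=O(1).$$

Add these relations for $1+g$ and $1-g$, and subtract twice the relation for $1$. The affine terms cancel, leaving $nq^{-1/2}\|g-Pg\|^2=O(1)$.

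By the Banach–Steinhaus theorem, the operators $n^{1/2}q^{-1/4}(I-P)$ from continuous functions of integral zero into $L_2$ are uniformly bounded. Testing on $\cos\pi kx$ with $k\to\infty$ shows that $I-P$ has norm at least $2^{-1/2}$. Thus $n=O(\sqrt q)$. The second assertion follows from Theorem 2(iii), applied along subsequences. ∎

We now make the trade-off quantitative. Let $W_s=\{\sum_{k\ge1}b_ke_k:\sum k^{2s}b_k^2\le1\}$, and define the efficiency of the basis at order $q$ by

$$\alpha_q=q^{-1}\Big(\sup_{g\in W_s}\|g-P_qg\|\Big)^{-1/s}.$$

About $\alpha_qq$ leading cosines give the same worst case error. Some unit vector in the span of $e_1,\dots,e_{q+2}$ is annihilated by $P_q$, so $\limsup\alpha_q\le1$. Put

$$\kappa_s=\int_0^1(1-u^{2s})^2du=\frac{8s^2}{(2s+1)(4s+1)} .$$

**THEOREM 4.** *Let $f=1$, $s>0$ and $0<\alpha\le1$.*

(i) *If $q_n/n^2\to\infty$ and $\alpha_{q_n}\to\alpha$, then every subsequential limit law of $B_n$ has variance at most $1-\kappa_s\alpha$.*

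(ii) *There are a basis and a sequence $q_n$ as in* (i) *for which both $B_n$ and $T_n$ tend to $N(0,1-\kappa_s\alpha)$.*

PROOF. By (4), $\sigma_n^2\sim q$. Let $w$ be finitely supported and nonincreasing, with values in $[0,1]$. Summation by parts gives

$$|D_w(u)|\le1/|\sin(\pi u/2)|\le1/\operatorname{dist}(u,2\mathbb Z).$$

On the unit square $\operatorname{dist}(x\pm y,2\mathbb Z)\ge|x-y|$, so $|G_w(x,y)|\le2/|x-y|$. When $q/n^2\to\infty$ it follows that

$$\iint_{\Delta_n^c}G_w^2\le8n\sqrt q=o(q).\tag{13}$$

(i) Put $m=\alpha_qq$ and $w_k=(1-(k/m)^{2s})_+$. Then $\|G_w\|^2=\|w\|^2\sim\kappa_s\alpha q$. Since $k^{-s}e_k\in W_s$, we have $\|Pe_k\|^2\ge w_k$. Hence, by (13),

$$\|w\|^2\le\sum_kw_k\|Pe_k\|^2=\iint KG_w\le\|K1_{\Delta_n}\|\,\|w\|+o(q).$$

So $\|K1_{\Delta_n}\|^2\ge(\kappa_s\alpha-o(1))q$. By (4), $\mathrm E\,H^21_{\Delta_n^c}\le(1-\kappa_s\alpha+o(1))q$. Lemma 2 and Fatou's lemma give the claim.

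(ii) We construct increasing spaces $V_n$, starting from the constants $V_0$. Choose $\ell\ge n$ with $V_{n-1}\subset\operatorname{span}(1,e_1,\dots,e_\ell)$. Then choose $q=q_n\ge\ell^3$ with $m=\lfloor\alpha q\rfloor>\ell$. Let $w_k=1$ for $k\le\ell$, and $w_k=(1-(k/m)^{2s})_+$ for $k>\ell$. With $\lambda_k=4^kq^2$, set

$$u_k=\sqrt{w_k}\,e_k+\sqrt{1-w_k}\,e_{\lambda_k}\quad(k\le q),\qquad V_n=\operatorname{span}(1,u_1,\dots,u_q).$$

These functions are orthonormal, and $V_n$ contains $V_{n-1}$ and $e_1,\dots,e_n$. Hence there is a complete orthonormal system whose first $q_n+1$ members span $V_n$ for every $n$.

Let $g=\sum b_ke_k\in W_s$. Since $(1-w_k)k^{-2s}\le m^{-2s}$, the component of $g-Pg$ in the plane of $e_k$ and $e_{\lambda_k}$ has squared length

$$(\sqrt{1-w_k}\,b_k-\sqrt{w_k}\,b_{\lambda_k})^2\le(m^{-2s}+q^{-4s})(k^{2s}b_k^2+\lambda_k^{2s}b_{\lambda_k}^2).$$

All other frequencies exceed $m$, so $\|g-Pg\|^2\le m^{-2s}+q^{-4s}$. Also $m^{-s}e_m\in W_s$ is orthogonal to $V_n$. Thus $\alpha_{q_n}\to\alpha$.

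Now $H=G_w+H'$, where

$$H'=\sum_{k\le q}\Big[\sqrt{w_k(1-w_k)}\,(e_k\otimes e_{\lambda_k}+e_{\lambda_k}\otimes e_k)+(1-w_k)\,e_{\lambda_k}\otimes e_{\lambda_k}\Big].$$

By (13) and Lemma 2, $U_n(G_w)=o_P(n\sqrt q)$. The kernel $H'$ is degenerate, $\|H'\|_{\rm op}\le2$, and

$$\mathrm E\,H'^2=q-\|w\|^2\sim(1-\kappa_s\alpha)q .$$

Each of its three sums is a lacunary series in one variable, with bounded coefficients depending on the other. The $L_4$ norm of such a series is at most a constant times its $L_2$ norm [15, Chapter V, (8.20)], so $\mathrm E\,H'^4=O(q^2)$. Theorem 1 gives $B_n\xrightarrow{\mathcal L}N(0,1-\kappa_s\alpha)$.

Finally, $H(x,x)-q$ is a sum of four cosine polynomials with bounded coefficients. Their frequencies are $2k$, $2\lambda_k$, $\lambda_k-k$ and $\lambda_k+k$, for $k\le q$. So $\mathrm{Var}\,H(X,X)=O(q)$ and $\mathrm{Var}\,A_n=O(1/n)$. Since $C_n=0$, $T_n$ has the same limit as $B_n$. ∎

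Two examples complete the picture. The first shows that the range $o(n^2)$ is attained under (R). The second shows that a single density would not suffice in Theorem 2(iii).

*Example 1.* Take the cosine basis in its natural order, which satisfies (R). Let $f$ be continuous and $q_n=o(n^2)$. Then $\sigma_n^2\asymp q$ and

$$\|H\|_{\rm op}\le\sup f,\qquad |H|\le8q,\qquad \mathrm E\,H(x,X)^2\le8q\sup f .$$

The left side of (8) is $O(q^3/n^2+q^2/n)=o(q^2)$. Hence $B_n\xrightarrow{\mathcal L}N(0,1)$, in agreement with [11]. Also $\mathrm{Var}\,H(X,X)=O(q)$, so $A_n\to0$ in probability. With Theorem 2, it follows that $T_n-\mathrm E\,T_n\xrightarrow{\mathcal L}N(0,1)$ for all continuous densities if and only if $q_n=o(n^2)$.

*Example 2.* Let $f=1$ and let $r_k$ be the Rademacher functions. Put $j_1=1$, $j_{n+1}=j_n+2^{j_n}$, $m=2^{j_n}$ and $\eta^2=n/(2m)$. Let $V_n$ be spanned by the first $m$ Haar functions and by

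$$(\sqrt{1-\eta^2}+\eta r_1)\,r_{j_n+k},\qquad 1\le k\le m.$$

These $2m$ functions are orthonormal, and $V_n\subset V_{n+1}$. To pass from one space to the next, orthonormalize the new Haar functions in their usual order, discarding dependent ones, and then adjoin the other new functions. Every initial span contains at least half as many leading Haar functions as its dimension. Hence $\beta_q(1)=O(1/q)$.

Take $q_n=2m-1$, so that $q_n/n^2\to\infty$. With probability tending to one, no two observations share a dyadic cell of length $1/m$. The Haar part of $U_n(H)$ then equals $-\binom n2=o(n\sqrt q)$. The rest of $H$ differs from $\sum_kr_{j_n+k}\otimes r_{j_n+k}$ by a degenerate kernel of norm $o(\sqrt q)$. By Theorem 1, this Rademacher kernel contributes a $N(0,1/2)$ limit to $B_n$. Its contribution is independent of

$$A_n=\frac{2m\eta\sqrt{1-\eta^2}}{n\sqrt{2q}}\sum_ir_1(X_i)\xrightarrow{\mathcal L}N(0,1/2).$$

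Thus $T_n\xrightarrow{\mathcal L}N(0,1)$ for this density.

## Appendix

PROOF OF LEMMA 1. Choose an interval $J$ on which $f$ is bounded away from zero. Fix a $C^\infty$ function $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. Divide $J$ into $m$ intervals $I_j=[x_j,x_j+\delta]$ of length $\delta=|J|/m$, and put $\psi_j(x)=\delta^{-1/2}\psi((x-x_j)/\delta)$.

For a small $c_0=c_0(s,\psi)$, all the functions $c_0\delta^{s+1/2}\sum_j\pm\psi_j$ belong to $\mathcal H_s$. Averaging over the signs and using (R) gives

$$\frac1m\sum_j\|\psi_j-P\psi_j\|^2\le\frac{\beta_q(s)^2}{c_0^2|J|\delta^{2s}}\le C(q\delta)^{-2s}.$$

Choose $R$ with $C(R/2)^{-2s}\le1/2$. For large $q$, choose $m$ with $R/2\le q\delta\le R$. Then

$$\frac m2\le\sum_j\iint K(x,y)\psi_j(x)\psi_j(y)\,dx\,dy\le\frac{\sup\psi^2}{\delta}\sum_j\iint_{I_j\times I_j}|K| .$$

Since $m\delta=|J|$, this gives $\mathrm E|K|1_{\Delta(R/q)}\ge c$. The set $\Delta(R/q)$ has probability $O(1/q)$, so by (4) we may replace $K$ by $H$. The second inequality follows from the first by the Cauchy–Schwarz inequality. ∎

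PROOF OF LEMMA 2. Put $\delta=1/(n\sqrt q)$. The probability that some pair of observations lies in $\Delta_n$ is $O(n^2\delta)=o(1)$. By degeneracy,

$$\mathrm E\,h_n'(x,X)=-\mathrm E\,(h_n1_{\Delta_n})(x,X),$$

and the square of this is at most $C\delta\,\mathrm E\,h_n(x,X)^2$. Hence $\mathrm E[h_n'(X_1,X_2)h_n'(X_1,X_3)]$ and $(\mathrm E\,h_n')^2$ are both $O(q\delta)$. Expanding the square,

$$\mathrm E\,U_n(h_n')^2=\tbinom n2\mathrm E\,h_n'^2+O(n^4q\delta),$$

and $n^4q\delta=o(n^2q)$. ∎

PROOF OF LEMMA 3. This is the classical symmetrization argument. By tightness there is $t_0>0$ such that $\rho(t\sum_i\xi_{ni})^2\le1/2$ for all $n$ and $0\le t\le t_0$. By (6),

$$n\,\mathrm E[1-\cos t(\xi_{n1}-\xi_{n2})]\le\log2 .$$

Integration over $t$ gives $n\,\mathrm E\min\{(\xi_{n1}-\xi_{n2})^2,1\}\le C$. By Fubini's theorem, some value $b_n$ of $\xi_{n2}$ has the required property. ∎

PROOF OF LEMMA 4. Suppose that $S_n=\sum_i\xi_n(X_i)+U_n(h_n)$ tends along a subsequence to a normal law with characteristic function $\chi$. We show that this law has a compound Poisson factor.

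Since $U_n(h_n)$ is bounded in $L_2$, Lemma 3 gives constants $b_n$ with $\xi_n(X)-b_n\to0$ in probability. Write $\Delta=\Delta(\delta_n)$, $z=h_n1_\Delta$, $h'=h_n-z$ and $Y_n=S_n-U_n(z)$. Fix $t$, put $\zeta_{ij}=e^{itz(X_i,X_j)}-1$, and define

$$\Psi(u)=\mathrm E\Big[e^{itY_n}\prod_{i<j}(1+u\zeta_{ij})\Big],\qquad0\le u\le1 .$$

Every factor has modulus at most one. We have $\Psi(0)=\mathrm E\,e^{itY_n}$ and $\Psi(1)=\mathrm E\,e^{itS_n}$. By symmetry, $\Psi'(u)=\binom n2\mathrm E[\zeta_{12}F]$, where $F$ is the integrand without the factor $1+u\zeta_{12}$.

Obtain $F^-$ from $F$ by replacing $\xi_n(X_1)$ and $\xi_n(X_2)$ by $b_n$, and deleting all pair terms and factors that involve the index 1 or 2. Then $F^-$ is independent of $(X_1,X_2)$. On the event $(X_1,X_2)\in\Delta$ we have $h'(X_1,X_2)=0$, and so $|F-F^-|\le\epsilon_1+\epsilon_2$, where

$$\epsilon_i=\min\{2,|t||\xi_n(X_i)-b_n|\}+|t|\Big|\sum_{j\ge3}h'(X_i,X_j)\Big|+2\sum_{j\ge3}1_\Delta(X_i,X_j).$$

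By the Cauchy–Schwarz inequality, $\mathrm E|z|=O(n^{-2})$. By degeneracy,

$$\mathrm E\Big|\sum_{j\ge3}h'(X_1,X_j)\Big|\le(n\,\mathrm E\,h_n^2)^{1/2}+n\,\mathrm E|z|\to0 .$$

It follows that $\mathrm E\,\epsilon_1\to0$.

Now $|\zeta_{12}|\le2\cdot1_\Delta(X_1,X_2)$, and $\epsilon_1$ does not involve $X_2$. Integrating first over $X_2$ gives $\mathrm E[|\zeta_{12}|\epsilon_1]=o(n^{-2})$, and the same holds for $\epsilon_2$. Therefore

$$\Psi'(u)=\lambda_n(t)\,\mathrm E\,F^-+o(1),\qquad \lambda_n(t)=\tbinom n2\mathrm E\,\zeta_{12}=O(1).$$

Moreover,

$$|\Psi(u)-\mathrm E\,F^-|\le2\,\mathrm E\,\epsilon_1+|t|\,\mathrm E|h_n|+2\,\mathrm E\,1_\Delta\to0 .$$

These estimates are uniform in $u$. Hence $\Psi'=\lambda_n(t)\Psi+o(1)$, and integration gives

$$\mathrm E\,e^{itY_n}=e^{-\lambda_n(t)}\,\mathrm E\,e^{itS_n}+o(1).\tag{a1}$$

Consider the measures $\binom n2\mathrm P[(X_1,X_2)\in\Delta,\ h_n(X_1,X_2)\in\cdot\,]$ on the line. Their masses and second moments are bounded, and their first absolute moments are bounded away from zero. A subsequence therefore converges weakly to a finite measure $\nu$ with $\int|x|\,d\nu>0$. Along it,

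$$\lambda_n(t)\to\lambda(t)=\int(e^{itx}-1)\,d\nu(x).$$

By (a1) and Lévy's continuity theorem, $\chi e^{-\lambda}$ is a characteristic function. So the compound Poisson law with characteristic function $e^\lambda$ is a factor of a normal law. By Cramér's theorem it must be normal or degenerate. But it has an atom and is not degenerate, a contradiction. ∎

PROOF OF LEMMA 5. Choose a nondecreasing $L:[1,\infty)\to[1,\infty)$ tending to infinity so slowly that $L(x)\le x^{1/20}$ for all $x$, and $2L(4q^2)\le\omega(q)$ for large $q$. Let $Z_1,Z_2,\dots$ be independent and uniform on $(0,1)$. Give the frequency $k$ the arrival time

$$\tau_k=k\,(Z_k+1/L(k)).$$

Almost surely these times are distinct and tend to infinity. List the frequencies in order of arrival, and put $N(t)=\#\{k:\tau_k\le t\}$. We show that almost every such list has the required properties.

If $\tau_k\le t$, then $k\le tL(k)\le t\sqrt k$, so $k\le t^2$. Consequently

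$$k\le t/2\ \Longrightarrow\ \tau_k\le t\ \Longrightarrow\ k\le tL(t^2)\le t^{1.1}.\tag{a2}$$

In particular $N(2q)\ge q$, so every member of $\Lambda_q$ is at most $2qL(4q^2)\le q\,\omega(q)$. If $k\le q/\omega(q)$, its rank is at most $N(2k)\le2kL(4k^2)\le q$. This proves (7).

From now on $t$ is an integer. Put $p_k(t)=\mathrm P[\tau_k\le t]$ and $m(t)=\sum_kp_k(t)$. Since $p_k(t)\le\min(1,t/k)$,

$$\sum_kp_k(t)^2\le2t.\tag{a3}$$

For $t\le k\le tL(t)/2$ we have $p_k(t)\ge t/(2k)$, so $m(t)/t\to\infty$. The density of $\tau_k$ is at most $1/k$, so (a2) gives $m(t+1)-m(t)=O(\log t)$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely

$$N(t+1)\sim N(t)\sim m(t).\tag{a4}$$

Let $w_k(t)=1_{\{\tau_k\le t\}}-p_k(t)$ and $F_t=\|D_{w(t)}\|_8$. For fixed $x$, $D_{w(t)}(x)$ is a sum of independent centered variables bounded by one, with total variance at most $m(t)$. Rosenthal's inequality gives $\mathrm E\,F_t\le C\sqrt{m(t)}$.

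If $v$ is supported on $k\le t^{1.1}$, then

$$\|D_v\|_8\le\|D_v\|_\infty^{3/4}\|D_v\|_2^{1/4}\le t^{33/80}\|v\| .$$

Thus $F_t$ is a convex function of the independent indicators $1_{\{\tau_k\le t\}}$, with Euclidean Lipschitz constant at most $t^{33/80}$. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $y$ with probability at most $e^{-y^2/2}$ [1, Theorem 6.10]. Hence, for large $t$,

$$\mathrm P\big[F_t>(C+1)\sqrt{m(t)}\big]\le\exp(-t^{7/40}/2).$$

By the Borel–Cantelli lemma, $F_t=O(\sqrt{m(t)})$ almost surely.

Fix an outcome with all these properties. Given a large $q$, choose $t$ with $N(t)\le q<N(t+1)$. Put $w=w(t)$ and $w'=1_{\Lambda_q}-w$. By (a4), $q\sim m(t)$, so $\|D_w\|_8=O(\sqrt q)$. The sequence $w'$ is $(p_k(t))$ plus the indicator of a set with fewer than $N(t+1)-N(t)$ elements. By (a3) and (a4),

$$\|w'\|\le\sqrt{2t}+\sqrt{N(t+1)-N(t)}=o(\sqrt q).\qquad∎$$
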